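\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\imath}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\far}{\mathrm{far}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{On the Faces Spanned by Random Layout Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
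The metrics $|\pi(u)-\pi(v)|$ given by the layouts $\pi$ of $n$ points are the vertices of a polytope $P_n$ of dimension $\binom n2-1$. We determine, up to a polylogarithmic factor, how many independent, uniformly random vertices span a face of $P_n$. For an absolute constant $C$, the following statements hold with probability tending to one. If there are at most $n/(\log n)^C$ of them, they form the vertex set of a simplex face. If there are at least $Cn$, no facet contains them all. In the first range, this yields the asymptotic number of faces of each dimension, and shows that a mixture of random layouts is determined by its mean distances, up to reversing layouts.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{layout} of $[n]=\{1,\dots,n\}$ is a permutation $\pi$, read as placing the vertex $v$ at position $\pi(v)$. It defines a metric $D(\pi)$ with entries $|\pi(u)-\pi(v)|$, and the reversed layout $\pi^-$ defines the same one. These $n!/2$ metrics are the vertices of the \emph{permutation metrics polytope} $P_n$. Linear optimisation over $P_n$ is the weighted Minimum Linear Arrangement Problem (MinLA).

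Letchford, Reinelt, Seitz and Theis \cite{LRST} studied the convex hull $Q_n$ of all metrics of $n$ points on a line that are pairwise at least $1$ apart. They showed that its closure $\overline{Q_n}$ is the sum of $P_n$ and the cut cone, and that $P_n$ is its only bounded facet. They also found all unbounded edges of $\overline{Q_n}$, and closed with a question about the bounded ones.

In this paper we consider bounded faces of growing dimension. When are $k$ typical layouts precisely the vertices of a face? There are two reasons for asking. First, a set of layouts spans a face exactly when, up to reversal, it is the set of all optimal solutions of some instance of MinLA. Second, it spans a simplex face exactly when every probability distribution on it is determined, among all distributions on layouts and up to reversal, by its mean distances.

We show that the threshold is $k=n$, up to a polylogarithmic factor, and that the two sides of it are as different as they can be. With probability tending to one, $n/(\log n)^C$ independent uniform layouts span a simplex face, whereas the average of $Cn$ of them lies in the relative interior of $P_n$.

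The paper is organised as follows. Section~\ref{se:lit} reviews earlier work, and Section~\ref{se:main} states the results. Sections~\ref{se:clique}--\ref{se:force} prepare the construction of a face-defining inequality, which is carried out in Section~\ref{se:face}. Section~\ref{se:int} treats large $k$, and Section~\ref{se:end} lists some open questions.

We end with some notation. We write $X\bullet Y=\sum_{u,v}X_{uv}Y_{uv}$, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a set $I$, we let $X_I$ be the principal submatrix on $I$, and put $X(v,I)=\sum_{u\in I}X_{vu}$. For a vertex $v$, we let $X_v$ be row $v$. The matrix $K^\pi$ has entries $K_{\pi(u)\pi(v)}$. The identity layout is $\id$, and $\Pi$ is the orthogonal projection onto $\One^\perp$. A matrix is \emph{centred} if it is symmetric and its diagonal entries and row sums are zero. The letter $C$ denotes absolute constants, $n$ is large, and $a\lesssim b$ means $a\le(\log n)^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the indices involved. Polynomially many such events then hold together w.o.p.

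\section{Literature Review}\label{se:lit}

\subsection{Faces of $P_n$ and $\overline{Q_n}$}

Amaral and Letchford \cite{AL} showed that the affine hull of $P_n$ is given by $\sum_{u<v}d(u,v)=\binom{n+1}3$. They found several classes of facets, among them the \emph{clique inequalities}
\[
\sum_{\{u,v\}\subset J}d(u,v)\ge\binom{|J|+1}{3}.
\]
It is shown in \cite{LRST} that the line metrics compatible with a single layout form a face of $\overline{Q_n}$. That proof intersects tight triangle inequalities. A given triangle inequality is tight for a third of all layouts, so typically none is tight for all of $3\log n$ random ones. The preprint \cite{pre} notes that the graph of $P_n$ is not complete. We know of no published result on faces of $P_n$ spanned by random vertices. Recent progress on MinLA, such as \cite{JQ}, concerns approximation and does not describe faces.

\subsection{Random faces of other polytopes}

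The property that most $k$-sets of vertices span faces is known as weak neighbourliness. Donoho and Tanner \cite{DT} analysed it for random projections of simplices. For the cut polytope, see \cite{DL,KT}. There, Odlyzko's theorem \cite{Od}, that the span of up to $(1-o(1))n$ random sign vectors typically contains no further sign vectors, produces faces directly. This route is closed for layouts, since the cuts of one layout, together with $\One$, already span $\RR^n$. The recovery of random mixtures of permutations from a different kind of data, namely position marginals, is studied in \cite{JS}.

We use several known techniques. Least-squares certificates come from compressed sensing \cite{CT}, and decoupling by random partitions is standard \cite{dG}. Lemma~\ref{le:bins}(iii) is a variant of the Friedgut--Kalai--Naor theorem \cite{FKN,JOW}. The eigenvalues in Lemma~\ref{le:system} are those of the Anderson--Darling statistic \cite{AD}. Section~\ref{se:int} uses a device of Krivine \cite{Kr}.

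\section{Faces Spanned by Random Layouts}\label{se:main}

From now on, $\pi_1,\dots,\pi_k$ are independent, uniformly random layouts.

\begin{theorem}\label{th:face}
There is an absolute constant $C_0$ such that the following holds for all large $n$ and all $1\le k\le n/(\log n)^{C_0}$. With probability at least $1-(\log n)^{C_0}k^2/n^2$, the metrics $D(\pi_1),\dots,D(\pi_k)$ are affinely independent and their convex hull is a face of $P_n$, and hence of $\overline{Q_n}$.
\end{theorem}

\begin{theorem}\label{th:int}
There is an absolute constant $C_1$ such that, for all large $n$ and all $k\ge C_1n$, the average of $D(\pi_1),\dots,D(\pi_k)$ lies in the relative interior of $P_n$ with probability at least $1-e^{-n}$.
\end{theorem}

\begin{corollary}
Let $n\to\infty$ and $1\le k\le n/(\log n)^{C_0}$.
\begin{enumerate}
\item $P_n$ has $(1-o(1))\binom{n!/2}{k}$ faces of dimension $k-1$, and almost all of them are simplices.
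\item With probability $1-o(1)$, there are positive weights on the complete graph for which the optimal solutions of MinLA are exactly $\pi_1,\dots,\pi_k$ and their reversals.
\item With probability $1-o(1)$, every point of $\conv\{D(\pi_1),\dots,D(\pi_k)\}$ is a convex combination of $1$-separated line metrics in only one way.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), Theorem~\ref{th:face} gives the lower bound. The upper bound holds because a face of dimension $k-1$ is determined by $k$ affinely independent vertices. For (ii), add a large multiple of the equation of $P_n$ to an inequality defining the face. For (iii), the only $1$-separated line metrics in $P_n$ are its vertices.
\end{proof}

To prove Theorem~\ref{th:face}, we take a sum $K$ of clique inequalities that is tight at $\id$, and start from the objective $\sum_cK^{\pi_c}$. Seen from one layout $\pi_c$, the other terms are noise. This noise pulls each vertex to one side, far more strongly than $K$ can resist. The main step is to cancel these roughly $kn$ pulls simultaneously by a correction that is small at every scale of every layout.

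We use parameters $\beta,\eta,\rho,\theta,1/\Lambda,\eps$. The first is a sufficiently large fixed power of $1/\log n$, and each of the others is a sufficiently large fixed power of its predecessor. The exponents hidden in $\lesssim$ do not depend on these choices. We put $\delta=\sqrt\eps$ and $L=\lceil\eps^{-2}\rceil$. Until the end of Section~\ref{se:face} we assume that
\[
k\le\eps^5n.
\]

\section{Sums of Clique Inequalities}\label{se:clique}

This section is deterministic. Fix a layout $\sigma$, and put
\[
\Delta_v=\sigma(v)-v,\qquad \Phi=\sum_v|\Delta_v|^{3/2},\qquad \slk(X)=X\bullet\bigl(D(\sigma)-D(\id)\bigr).
\]
For $t\in[n-1]$, let $x_t$ be the indicator vector of $\{v:\sigma(v)\le t\}$, and let $z_t$ be $x_t$ minus the indicator vector of $[t]$. Thus $z_t(v)=-\sgn\Delta_v$ if $t$ lies in
\[
I_v=\{t:\min(v,\sigma(v))\le t<\max(v,\sigma(v))\},
\]
and $z_t(v)=0$ otherwise.

\subsection{Three matrices}

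Let $\cJ$ be a partition of $[n]$ into intervals, called \emph{cells}, each with at least two elements. Put $1/(|J|-1)$ on the off-diagonal pairs inside each cell $J$, and then subtract $1/(n-1)$ from all off-diagonal entries. This gives a centred matrix $M_\cJ$. If $a_J(z)$ counts the $u\in J$ with $\sigma(u)<\sigma(z)$, then
\begin{equation}\label{eq:slack}
\slk(M_\cJ)=\sum_{J\in\cJ}\sum_{z\notin J}\frac{2a_J(z)(|J|-a_J(z))}{|J|-1}
\ge\sum_{J\in\cJ}\sum_{z\notin J}\min\{a_J(z),|J|-a_J(z)\}.
\end{equation}
In particular, $\slk(M_\cJ)$ is either $0$ or at least $1$.

Given $U\subset\{2,\dots,n-2\}$, cut $[n]$ after each element of $U$, and call the pieces \emph{atoms}. There are two ways to merge consecutive atoms in pairs, leaving at most the first and the last atom unmerged. Let $M(U)$ be the sum of $M_\cJ$ over these two partitions. Let $U_j$ consist of the multiples of $2^j$ between $\max(2,2^j)$ and $n-\max(2,2^j)$. Its atoms have between $2^j$ and $2^{j+1}$ elements. Choose $h$ so that $U_h$ has $3$, $4$ or $5$ atoms. Finally, let $\cB$ be a partition into intervals, called \emph{bins}, of sizes between $\theta n/4$ and $\theta n$. With $w=\sqrt n/\eta$, define
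\[
K_0=wM_\cB,\qquad K_1=\sum_{j=0}^h2^{j/2}M(U_j),\qquad K_2=\Lambda\,M\bigl([2,L]\cup[n-L,n-2]\bigr).
\]
The matrix $K_0$ will exclude layouts that are far from every $\pi_c$, the matrix $K_1$ will deal with nearby layouts, and $K_2$ will protect the two ends.

An \emph{end swap} exchanges the first two, or the last two, vertices of a layout.

\begin{lemma}\label{le:signal}
After reversing $\sigma$ if necessary, either $\sigma$ arises from $\id$ by end swaps, or $\slk(K_1)\ge1$ and $\Phi\le C\slk(K_1)$.
\end{lemma}
\begin{proof}
Fix $j$, put $r=2^j$ and $s_j=\slk(M(U_j))$, and let $J_1,J_2,\dots$ be the atoms of $U_j$. For $a<b$, let $p_{ab}$ be the proportion of pairs in $J_a\times J_b$ that $\sigma$ inverts. Call two index pairs neighbours if they differ by $1$ in one coordinate, and let $G_j$ be the sum of $|p_{ab}-p_{a'b'}|$ over all neighbours.

For $J=J_a\cup J_{a+1}$, the term of $z$ in \eqref{eq:slack} is at least $r$ times the difference between the proportions of $J_a$ and of $J_{a+1}$ placed before $z$. Summing over $z$ in another atom, and then over all choices, gives $r^2G_j\le s_j$.

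Put $F_j=\sum_ap_{a,a+1}$. Assign $(a,a+1)$ to the pair of consecutive atoms of $U_{j+1}$ whose first member contains $J_a$, or to the last pair if there is none. Each pair receives at most four assignments. Its proportion is an average of values $p_{a'b'}$ that lie within boundedly many neighbour steps of $(a,a+1)$. Hence $F_j\le4F_{j+1}+CG_j$.

Now let $j=h$. The variance of a function of two independent variables is at most the sum of its two mean conditional variances. Apply this to the inversion indicator on $J_1\times J_3$, and use the cells $J_1\cup J_2$ and $J_2\cup J_3$ in \eqref{eq:slack}. This gives $p_{13}(1-p_{13})\le s_h/r^2$. Reverse $\sigma$ if necessary, so that $p_{13}\le1/2$. Then $F_h\le Cs_h/r^2$. Since $4<2^{5/2}$, we conclude that
\[
\sum_j2^{5j/2}(F_j+G_j)\le C\sum_j2^{j/2}s_j=C\slk(K_1).
\]

Every pair $\{u,v\}$ other than $\{1,2\}$ and $\{n-1,n\}$ is separated by some $U_j$. For the largest such $j\le h$, the indices of its two atoms differ by at most $4$. So the sum of $|u-v|^{1/2}$ over the inverted pairs of this kind is at most $C\slk(K_1)$. If $\slk(K_1)=0$, only end swaps remain. Otherwise $\slk(K_1)\ge1$, and the bound extends to all inverted pairs. Each $v$ belongs to at least $|\Delta_v|$ inverted pairs, and these contribute at least $|\Delta_v|^{3/2}/C$.
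\end{proof}

Say that $t$ is \emph{near} a bin $J$ if $\min J-\rho n\le t<\max J+\rho n$. Let $z_t^\far$ be obtained from $z_t$ by setting it to zero on the bins that $t$ is near. Let $\Omega$ be the sum over $t$ of the squared distance from $z_t^\far$ to the space of vectors that are constant on bins. Only vertices with $|\Delta_v|>\rho n$ contribute to $z_t^\far$, so
\begin{equation}\label{eq:far}
\Omega\le\sum_t\|z_t^\far\|^2\le\Phi/\sqrt{\rho n}.
\end{equation}

\begin{lemma}\label{le:K0}
$\slk(K_0)\ge2w\Omega-\beta\Phi$.
\end{lemma}
\begin{proof}
Fix a bin $J$ of size $m$, and put $a_t=\sum_{v\in J}x_t(v)$. Its contribution to $\slk(M_\cB)$ is
\[
\frac2{m-1}\Bigl(\sum_ta_t(m-a_t)-\binom{m+1}3\Bigr).
\]
If $t$ is not near $J$, then $J$ contributes $a_t(m-a_t)/m$ to the term $t$ of $\Omega$. Suppose that $g$ vertices of $J$ have $|\Delta_v|>\rho n$. The others are separated from each other only by near values of $t$. The near terms of the sum therefore total at least $\binom{m-g+1}3\ge\binom{m+1}3-g\binom m2$. Hence $\slk(M_\cB)\ge2\Omega-\theta n\,\Phi/(\rho n)^{3/2}$. Finally, $\theta\le\beta\eta\rho^{3/2}$.
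\end{proof}

\subsection{The effect of a perturbation}

The \emph{force} of a centred matrix $X$ at $v$ is $\varphi(X,v)=\sum_{u<v}X_{vu}$. From $|a|=a+2(-a)_+$ we get
\begin{equation}\label{eq:expand}
\slk(X)=4\sum_v\varphi(X,v)\Delta_v+\mathcal I(X),\qquad \mathcal I(X):=4\sum_{u<v}X_{uv}(\sigma(u)-\sigma(v))_+ .
\end{equation}
Also $X\bullet D(\id)=4\sum_vv\,\varphi(X,v)$. Expanding $(\sigma(u)-\sigma(v))_+=\sum_t(1-x_t(u))x_t(v)$ gives
\begin{equation}\label{eq:inv}
\mathcal I(X)=4\sum_v\sum_{t\in I_v}X(v,I_{vt})-2\sum_tz_t^\top Xz_t,
\end{equation}
where $I_{vt}$ consists of the integers strictly between $v$ and $t+\frac12$. This identity holds for every map $\sigma\colon[n]\to[n]$, bijective or not.

For a power of two $R$, let $V_R=\{v:R\le|\Delta_v|<2R\}$. Then $|V_R|\le\Phi R^{-3/2}$.

\begin{lemma}\label{le:quad}
Let $R'\le R$, and let $S,T$ be $V_{R'},V_R$ in either order. For $u\in S$, let $I'_u\subset I_u$ have at most $r$ elements. For $v\in T$, let $I''_v\subset I_v$ be an interval. Suppose that, for each interval $I$ with $|I|\le8R$, the submatrix of $X$ on $(S\cap I)\times(T\cap I)$ has norm at most $\omega$. Then
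\[
\Bigl|\sum_{u\in S,\,v\in T}X_{uv}\sgn(\Delta_u\Delta_v)\,|I'_u\cap I''_v|\Bigr|\lesssim r\,\omega\,(RR')^{-3/4}\,\Phi .
\]
\end{lemma}
\begin{proof}
Split each $I'_u$ into points. Split each $I''_v$ into dyadic intervals, at most two of each length. The sum becomes $O(r\log n)$ sums, in each of which every $u$ has at most one point and every $v$ at most one dyadic interval of a fixed length. Such a sum splits, according to the dyadic interval, into rectangles with disjoint row sets and disjoint column sets. Each rectangle lies in some $I\times I$ with $|I|\le8R$. By Cauchy--Schwarz, the total is at most $\omega\sqrt{|S||T|}$.
\end{proof}

\section{Randomly Permuted Matrices}\label{se:random}

We need two standard facts. The first is the matrix Bernstein inequality \cite[Theorem~1.4]{Tr}, after truncation. The second follows from Markov's inequality.

\begin{fact}\label{fa:std}
Let all dimensions, numbers of terms and random quantities below be at most $n^C$ in size, and let $b\ge n^{-C}$.
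\begin{enumerate}
\item Let $S_i$ be independent symmetric random matrices, or scalars, with mean zero. If $\|S_i\|\le b$ w.o.p.\ and $\|\sum\EE S_i^2\|\le s^2$, then $\|\sum S_i\|\lesssim s+b$ w.o.p.
\item If $\xi\ge0$ and $\xi\le b$ w.o.p., then any given conditional expectation of $\xi$ is at most $2b$ w.o.p.
\end{enumerate}
\end{fact}

\begin{lemma}\label{le:couple}
A uniformly random bijection $\pi$ between two $N$-sets can be coupled with a uniformly random map $j$ between them so that $\EE[F(j(u))\mid\pi]=\frac12F(\pi(u))$ for every $u$ and every function $F$ with mean zero.
\end{lemma}
\begin{proof}
Visit the elements $u$ in random order. Put $\pi(u)=j(u)$ if this value is still unused, and otherwise choose an unused value uniformly. Given $\pi$ and the order, $j(u)$ equals each earlier value of $\pi$ with probability $1/N$, and equals $\pi(u)$ otherwise. Given $\pi$ alone, it therefore takes each value other than $\pi(u)$ with probability $1/(2N)$.
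\end{proof}

Consider a sum $\sum_{c,u}F_{cu}(\pi_c(u))$ in which each $F_{cu}$ has mean zero. By the lemma, Fact~\ref{fa:std}(i) and Hoeffding's bound on the moment generating function apply to it as if all the $\pi_c(u)$ were independent, at the cost of a constant factor. We use this freely, and we always compute the variances of such sums in the independent model.

\begin{lemma}\label{le:gram}
Let $\pi'_1,\dots,\pi'_k$ be independent uniform bijections from a set $A$ to $[N]$, where $n/3\le N\le n$. Let $E_c$ be an $N\times q$ matrix, $q\le n$, whose columns have sum zero, norm $O(1)$ and entries $O(\eps)$. Let $\xi_u\in\RR^{kq}$ list the rows $\pi'_c(u)$ of the matrices $E_c$. For a fixed $S\subset A$, w.o.p.,
\[
\max_u\|\xi_u\|^2\lesssim q\eps^2,\qquad
\Bigl\|\sum_{u\in S}\xi_u\xi_u^\top-\frac{|S|}N\diag(E_c^\top E_c)_{c\le k}\Bigr\|\lesssim q\eps .
\]
\end{lemma}
\begin{proof}
The number $\|\xi_u\|^2$ is a sum of independent terms of size $O(q\eps^2)$, with total mean $O(kq/n)$. This gives the first bound. For independent $\xi_u$, the second follows from Fact~\ref{fa:std}(i) with $b\lesssim q\eps^2$ and $s^2\lesssim q^2\eps^2$. It then also holds for the block-diagonal part of the difference, and for the remainder. Conditioning as in Lemma~\ref{le:couple} turns these into $\frac12$ and $\frac14$ times the corresponding parts for bijections. Now apply Fact~\ref{fa:std}(ii).
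\end{proof}

An \emph{interval of $\pi_c$} is a set of vertices that are consecutive in $\pi_c$.

\begin{lemma}\label{le:noise}
Let $K$ be centred, with rows of Euclidean norm at most $b$ and of $\ell_1$-norm at most $\kappa$. Fix $\lambda\in[-2,2]^k$ and $c$, and put $Z=\sum_{c'\ne c}\lambda_{c'}K^{\pi_{c'}}$. W.o.p., for all $v$ and all intervals $I$ of $\pi_c$,
\[
|Z(v,I)|\lesssim b(\eps\sqrt{|I|}+1),\qquad \|Z_I\|\lesssim b(\eps\sqrt{|I|}+1)+\kappa|I|/n .
\]
\end{lemma}
\begin{proof}
Condition on $\pi_c$. Given also the positions $\pi_{c'}(v)$, the sum $Z(v,I)$ has at most $k|I|$ terms, with mean zero, size $O(b)$ and variance $O(b^2/n)$. This gives the first bound. In the same way, each row of $(K^{\pi_{c'}})_I$ has $\ell_1$-norm $\lesssim\kappa|I|/n+b$ w.o.p., which bounds the operator norm of this matrix. Its mean is zero. The mean of its square has diagonal entries $O(b^2|I|/n)$ and, because $K\One=0$, off-diagonal entries $O(b^2|I|/n^2)$. Apply Fact~\ref{fa:std}(i) to the sum over $c'$.
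\end{proof}

\begin{lemma}\label{le:bins}
Let the cells of $\cJ$ have at least $\vartheta n$ elements, where $\vartheta\ge\eps^{1/10}$. Let $\Pi_c$ be the orthogonal projection onto the vectors of sum zero that are constant on each $\pi_c^{-1}(J)$. Then $\sum_c\|M_\cJ^{\pi_c}-\Pi_c\|\le\delta$, and the following hold w.o.p.
\begin{enumerate}
\item $\|\sum_c\Pi_c\|\le1+\delta$, and $\|\Pi_c\Pi_{c'}\|\le\delta$ for $c\ne c'$.
\item $\|(\sum_c\Pi_c)_T\|\lesssim|T|/(\vartheta n)+\delta$ for all $T\subset[n]$.
\item Let $\delta^{1/3}\le\gamma\le1$ and $x\in\{0,1\}^n$. If $\|\Pi x-\sum_c\Pi_cx\|^2\le\gamma^6n$, then $\|\Pi x-\Pi_cx\|^2\le12\gamma n$ for some $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\|M_\cJ^{\pi_c}-\Pi_c\|$ is $O(1/(\vartheta n))$. Statement (i) is Lemma~\ref{le:gram} applied to orthonormal bases, with $q\le1/\vartheta$.

Let $\mathcal G$ be the set of tuples $(g_1,\dots,g_k)$ of functions on positions that have sum zero, are constant on cells, and satisfy $\sum\|g_c\|^2\le n$. Then $\sum\|g_c\|_\infty^2\le1/\vartheta$. Write $g=\sum_cg_c\circ\pi_c$. For a fixed tuple and a fixed unit vector $z$, the variable $\langle z,g\rangle$ is subgaussian with variance parameter $O(1/\vartheta)$. Take a union bound over $T$, over a $\frac14$-net of the unit vectors supported on $T$, and over a $\frac14\sqrt n$-net of $\mathcal G$. This gives $\langle z,g\rangle^2\lesssim(|T|+k/\vartheta)/\vartheta$ for all such $z$ and $g$, which proves (ii).

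Let $\psi_1(a)=\min(1,|a|,|a-1|)$ and $\psi_2(a)=\min(1,|a|)$. Let $X_c$ be the value of $g_c$ at an independent uniform position. We claim that w.o.p.
\begin{equation}\label{eq:lln}
\Bigl|\frac1n\sum_v\psi_i(a+g(v))-\EE\,\psi_i\Bigl(a+\sum_cX_c\Bigr)\Bigr|\le\delta
\end{equation}
for $i=1,2$, all tuples in $\mathcal G$ and all $|a|\le n$. A transposition in $\pi_c$ changes the average by at most $4\|g_c\|_\infty/n$. Expose the values $\pi_c(v)$ one by one. By Azuma's inequality, a deviation of $\delta/2$ has probability at most $2\exp(-\delta^2\vartheta n/C)$. A net of precision $n^{-2}$ has only $\exp(Ck\vartheta^{-1}\log n)$ points, and the claim follows.

Now take $g_c\circ\pi_c=\Pi_cx$, which gives a tuple in $\mathcal G$ by (i). If $p$ is the mean of $x$, then $\EE\psi_1(p+\sum X_c)\le2\gamma^3$. Call a random variable \emph{concentrated} if it differs from an independent copy by more than $\gamma$ with probability at most $4\gamma$.

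Split $\sum X_c$ into two sums $X$ and $Y$ over disjoint index sets, and take independent copies $X'$ and $Y'$. Suppose that $|X-X'|$ and $|Y-Y'|$ both exceed $\gamma$. Then three of $X+Y$, $X'+Y$, $X+Y'$, $X'+Y'$ are pairwise more than $\gamma$ apart, so one of them is more than $\gamma/2$ away from $\{-p,1-p\}$. This has probability at most $16\gamma^2$. Hence $X$ or $Y$ is concentrated.

Let $c\le k$ be the largest index for which $X_1+\dots+X_{c-1}$ is concentrated. Then so is $X_{c+1}+\dots+X_k$. Consequently $\EE\psi_2(\sum_{c'\ne c}X_{c'}-a)\le10\gamma$ for some $|a|\le n$. By \eqref{eq:lln}, the entries of $x-(p+a)\One-\Pi_cx$ have average $\psi_2$-value at most $12\gamma$. Truncating the entries of $(p+a)\One+\Pi_cx$ to $[0,1]$ gives a vector that is constant on each $\pi_c^{-1}(J)$ and has squared distance at most $12\gamma n$ from $x$.
\end{proof}

\section{Cancelling the Forces}\label{se:force}

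Write $\varphi_c(X,v)=\sum_{u:\,\pi_c(u)<\pi_c(v)}X_{vu}$ for the force in the layout $\pi_c$. The first $L$ and the last $L$ vertices of $\pi_c$ form its two \emph{end zones}. The other vertices are \emph{inner} for $c$. This section proves the following.

\begin{proposition}\label{pr:correct}
Let $K$ be centred with rows of norm at most $1$, and put $Z^c=\sum_{c'\ne c}\lambda_{c'}K^{\pi_{c'}}$. There is a centred matrix $Y=Y(\lambda)$, depending on the layouts and linearly on $\lambda$, such that for each fixed $\lambda\in[-2,2]^k$ the following hold w.o.p.\ for all $c$ and $v$.
\begin{enumerate}
\item $|Y(v,I)|+\|Y_I\|\lesssim\eps\sqrt{|I|}$ for every interval $I$ of $\pi_c$.
\item $|\varphi_c(Z^c+Y,v)|\lesssim\eps$ if $v$ is inner for $c$.
\item $|\varphi_c(Y,v)|\lesssim\eps$ if $v$ is not inner for $c$.
\end{enumerate}
\end{proposition}

\subsection{The force equations on half of the vertices}

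Fix $A\subset[n]$ of size $N=\lfloor n/2\rfloor$, and let $B$ be its complement. W.o.p., every initial or final segment of length at least $L$ of every $\pi_c$ has between a third and two thirds of its vertices in $A$. We condition on sets $\pi_c(A)$ with this property. The rank $p_c(v)$ of $v$ among the vertices of $A$ in $\pi_c$ then defines independent uniform bijections $p_c\colon A\to[N]$. Whether $v$ is inner depends only on its rank, and inner vertices have ranks in $[L/3,N-L/3]$.

For $1\le p<N$, put $s_p=\sqrt{p(N-p)/N}$. Let $t_p\in\RR^N$ be the indicator vector of $[p]$, minus its mean, divided by $s_p$. It is a unit vector. If $v\in A$ is inner for $c$, put
\[
s_{cv}=s_{p_c(v)},\qquad \tau_{cv}=t_{p_c(v)}\circ p_c\in\RR^A .
\]
Let $T_v$ be the matrix with rows $\tau_{cv}$.

We consider arrays $y=(y_{cv})$ indexed by these inner pairs. We write $y_c$ and $y(v)$ for the parts with fixed $c$ and fixed $v$. Let $\phi_c$ be the unit vector proportional to $(s_{cv})_v$, so that $\phi_{cv}=\Theta(s_{cv}/n)$. Let $\mathcal Y$ be the space of arrays with $y_c\perp\phi_c$ for all $c$. Let $R=R(y)$ be the $A\times A$ matrix with rows $R_v=T_v^\top y(v)$, and put
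\[
H(y)=\Pi R+R^\top\Pi ,
\]
where $\Pi$ now acts on $\RR^A$. This matrix is symmetric and has zero row sums.

\begin{lemma}\label{le:system}
The following hold w.o.p.\ for all $u,v\in A$.
\begin{enumerate}
\item $\|T_ve_u\|\lesssim\eps$. If $v$ lies in an end zone $S$ of some layout, then
\[
\sum_{u\in S\cap A}\bigl(\|T_ve_u\|^2+\|T_ue_v\|^2\bigr)\lesssim\eps^2 .
\]
\item $\|T_vT_v^\top-\mathrm{Id}\|\lesssim\eps$.
\item $\|H(y)\|_F^2\ge\frac14\|y\|^2$ for all $y\in\mathcal Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $m(q)=3/\max\{L,\min(q,N+1-q)\}$. For $p\in[L/3,N-L/3]$ we have $t_p(q)^2\le\min\{m(p),m(q)\}$. The sums
\[
\sum_cm(p_c(u))\qquad\text{and}\qquad\sum_{c'\ne c}\ \sum_{u\in S\cap A}m(p_{c'}(u)),
\]
where $S$ is an end zone of $\pi_c$, have terms $O(\eps^2)$ and means $\lesssim kL/n\le\eps^2$. So both are $\lesssim\eps^2$. The layout $\pi_c$ itself contributes no row to $T_u$ when $u\in S$.

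(ii) Condition on the ranks of $v$. Subtract $\tau_{cv}(v)(e_v-\One_{A\setminus v}/(N-1))$ from each row. By (i), this changes $T_v$ by $\lesssim\eps$ in norm. Now apply Lemma~\ref{le:gram} on $A\setminus\{v\}$.

(iii) Let $\Gamma$ be the Gram matrix of $t_1,\dots,t_{N-1}$. For $p\le q$,
\[
\Gamma_{pq}=\frac{p(N-q)}{Ns_ps_q}=\Bigl(\frac{p}{N-p}\Big/\frac{q}{N-q}\Bigr)^{1/2}.
\]
The symmetric matrix with entries $p(N-q)/N$ is the inverse of the negative second difference operator $-\nabla^2$ with zero boundary values. So $N\Gamma^{-1}$ is similar to the map $g\mapsto-\nabla^2(p(N-p)g)$. This map sends $p^{j-1}$ to $j(j+1)p^{j-1}$ plus lower terms. Thus $\Gamma/N$ has eigenvalues $\frac12,\frac16,\frac1{12},\dots$, and its top eigenvector is $(s_p)_p$.

Let $y\in\mathcal Y$ have norm $1$. Since $R\Pi=R$,
\begin{equation}\label{eq:H}
\tfrac12\|H(y)\|_F^2=\|R\|_F^2+\langle\!\langle R,R\rangle\!\rangle,\qquad
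\langle\!\langle R,R'\rangle\!\rangle:=\tr(RR')-\tfrac1N\langle R^\top\One,R'^\top\One\rangle .
\end{equation}
By (ii), $\|R\|_F^2=1+o(1)$. Write $R=\sum_cR^c$, where $R^c$ has rows $y_{cv}\tau_{cv}$. For $p\neq q$ we have $t_p(q)t_q(p)=-\Gamma_{pq}/N$. Indexing $y_c$ by rank and extending it by zeros, we obtain
\begin{equation}\label{eq:own}
\langle\!\langle R^c,R^c\rangle\!\rangle\ge-\tfrac2Ny_c^\top\Gamma y_c\ge-\tfrac13\|y_c\|^2 .
\end{equation}

For the terms with $c\neq c'$, fix a small absolute constant $\zeta$. By the formula for $\Gamma$, the ranks in $[L/3,N-L/3]$ can be divided into $q\le C\log n$ groups, within each of which the vectors $t_p$ differ by at most $\zeta$. Choose a representative $t_g$ in each group $g$, and put $\tau_{cg}=t_g\circ p_c$. Let $y_{cg}$ be the part of $y_c$ with ranks in $g$, and put $\tilde R^c=\sum_gy_{cg}\tau_{cg}^\top$. Then $\|R^c-\tilde R^c\|_F\le\zeta\|y_c\|$. The proof of (ii), applied to the rows $\tau_{cv}-\tau_{cg}$, also gives $\|R-\sum_c\tilde R^c\|_F\le2\zeta$. Therefore
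\[
\langle\!\langle R,R\rangle\!\rangle=\sum_c\langle\!\langle R^c,R^c\rangle\!\rangle+\sum_{c\ne c'}\langle\!\langle\tilde R^c,\tilde R^{c'}\rangle\!\rangle+O(\zeta).
\]
The numbers $\langle y_{cg},\One\rangle/\sqrt N$ form a vector of norm at most $1$. By Lemma~\ref{le:gram}, the terms containing $\One$ in the last sum therefore total $o(1)$. For the traces, put $\omega_g=|g|/N+\zeta/q$. Then
\begin{align*}
\Bigl|\sum_{c\ne c'}\tr(\tilde R^c\tilde R^{c'})\Bigr|
&=\Bigl|\sum_{c\ne c'}\sum_{g,g'}\langle y_{cg},\tau_{c'g'}\rangle\langle y_{c'g'},\tau_{cg}\rangle\Bigr|\\
&\le\sum_{c,g}\frac1{\omega_g}\sum_{c'\ne c}\sum_{g'}\omega_{g'}\langle y_{cg},\tau_{c'g'}\rangle^2 .
\end{align*}
As $\|\Gamma/N\|=\frac12$, we have $\|\sum_{g'}\omega_{g'}t_{g'}t_{g'}^\top\|\le\frac12+3\zeta$. Apply Lemma~\ref{le:gram} to the layouts $c'\ne c$, with $S=p_c^{-1}(g)$. Its error is $\lesssim\eps$, which is less than $\zeta\omega_g$. So the inner double sum is at most $(\frac12+4\zeta)\omega_g\|y_{cg}\|^2$. Together with \eqref{eq:H} and \eqref{eq:own}, this gives
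\[
\tfrac12\|H(y)\|_F^2\ge1-\tfrac13-\tfrac12-O(\zeta)-o(1)\ge\tfrac18 . \qedhere
\]
\end{proof}

\subsection{Decoupling}

We use pairs inside $A$ to cancel the forces that $B$ exerts on $A$. The solution operator is then independent of the order of $B$.

\begin{proof}[Proof of Proposition~\ref{pr:correct}]
\emph{The construction.} Fix $A$ as above, and fix $\cC\subset[k]$. Let $c\in\cC$, and let $v\in A$ be inner for $c$. Let $\tau'_{cv}\in\RR^B$ be the indicator vector of $\{u\in B:\pi_c(u)<\pi_c(v)\}$, minus its mean, divided by $s_{cv}$. It has norm $O(1)$ and entries $O(\eps)$. For $c\notin\cC$, put $\tau'_{cv}=0$. Let $T'_v$ have rows $\tau'_{cv}$. By Lemma~\ref{le:gram}, w.o.p.
\begin{equation}\label{eq:Tprime}
\|T'_v\|\le C,\qquad\|T'_ve_u\|\lesssim\eps .
\end{equation}
We have $\|K^2\|\le n$ and $\|\EE(K^{\pi_c})^2\|\le2$. So Fact~\ref{fa:std}(i) gives, w.o.p.,
\begin{equation}\label{eq:K2}
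\Bigl\|\sum_c\bigl((K^{\pi_c})^2\bigr)_A\Bigr\|\lesssim n .
\end{equation}
Condition on all $\pi_c|_A$, and on $\pi_c$ for $c\in\cC$. This decides whether \eqref{eq:Tprime}, \eqref{eq:K2} and the properties of the previous subsection hold. If they do not, put $H=0$. Assume now that they do.

Let $Z$ be the $A\times B$ block of $\sum_{c'\notin\cC}\lambda_{c'}K^{\pi_{c'}}$, with the mean of each row subtracted. Define an array $f$ by $f(v)=T'_vZ_v$. We have
\[
\sum_v\langle y(v),T_vH(y)_v\rangle=R\bullet H(y)=\tfrac12\|H(y)\|_F^2 .
\]
By Lemma~\ref{le:system}, there are therefore unique $y\in\mathcal Y$ and $\alpha\in\RR^k$ such that $H=H(y)$ satisfies
\begin{equation}\label{eq:solve}
\langle\tau_{cv},H_v\rangle=f_{cv}+\alpha_c\phi_{cv}
\end{equation}
for all inner pairs. The maps from $f$ to $y$, $\alpha$ and $H$ are linear and have norm $O(1)$, where $H$ carries the Frobenius norm.

\smallskip
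\emph{The size of $H$.} The matrix $Z$ is a sum, over $c'\notin\cC$ and $u\in B$, of mean-zero functions of $\pi_{c'}(u)$. Each term is a single column of norm $O(1)$. By \eqref{eq:Tprime}, each term contributes $\lesssim\eps$ in norm to $f$, to $y$ and to $H$.

In the independent model, the columns of $Z$ are independent. By \eqref{eq:K2}, each has a covariance matrix of norm $\lesssim1$, and each entry has variance $O(k/n)$. Hence
\[
\|\Cov f\|\lesssim1,\qquad\|\Cov f(v)\|\lesssim\eps^2 .
\]
By Lemma~\ref{le:system}(i),
\[
\|H_v-R_v\|\le\|R\|_F/\sqrt N+\|Re_v\|\lesssim\eps\|y\| .
\]
Equation \eqref{eq:solve} reads
\[
T_vT_v^\top y(v)=f(v)+(\alpha_c\phi_{cv})_c-T_v(H_v-R_v),
\]
and $\phi_{cv}=O(n^{-1/2})$. So $y(v)$ is a linear image of $f(v)$ under a map of norm $O(1)$, plus a linear image of $f$ under a map of norm $\lesssim\eps$. It follows that
\[
\|\Cov y(v)\|\lesssim\eps^2,\qquad\|\Cov H_v\|\lesssim\eps^2 .
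\]
For $I\subset A$, the matrix $\EE H_I^2$ is a sum of $|I|$ submatrices of the matrices $\Cov H_v$. Fact~\ref{fa:std}(i) now gives, w.o.p.,
\begin{equation}\label{eq:Hsmall}
|H(v,I)|+\|H_I\|\lesssim\eps\sqrt{|I|}
\end{equation}
whenever $I$ is the intersection of $A$ with an interval of some $\pi_c$. These polynomially many sets are fixed by the conditioning.

Next, $H_{vu}$ equals $\langle y(v),T_ve_u\rangle+\langle y(u),T_ue_v\rangle$, up to a linear function of $y$ of norm $O(n^{-1/2})$. So, w.o.p.,
\[
|H_{vu}|\lesssim\eps\bigl(\|T_ve_u\|+\|T_ue_v\|\bigr)+n^{-1/2}.
\]
By Lemma~\ref{le:system}(i) and Cauchy--Schwarz,
\begin{equation}\label{eq:Hzone}
|H_{vu}|\lesssim\eps^2,\qquad\text{and}\qquad\sum_{u\in S\cap A}|H_{vu}|\lesssim\eps\quad\text{if $v$ lies in an end zone $S$.}
\end{equation}

\smallskip
\emph{The numbers $\alpha_c$.} Put $h_{cv}=\sum_{u:\,p_c(u)\le p_c(v)}H_{vu}$. For inner $v$, this is $s_{cv}\langle\tau_{cv},H_v\rangle$. The sum of $h_{cv}$ over all $v\in A$ is $\frac12\tr H$. By \eqref{eq:Hzone} and the zero row sums, the sum over inner $v$ is $\lesssim\eps^2n$ in absolute value. Taking the inner product of \eqref{eq:solve} with $\phi_c$ gives
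\[
|\alpha_c|\lesssim\eps^2+|\langle f_c,\phi_c\rangle| .
\]
The last term vanishes for $c\notin\cC$. For $c\in\cC$,
\[
\langle f_c,\phi_c\rangle=\sum_{c'\notin\cC}\sum_{u\in B}\lambda_{c'}F_{c'u}(\pi_{c'}(u)),\qquad F_{c'u}(j)=\sum_v\phi_{cv}\tau'_{cv}(u)K_{\pi_{c'}(v)\,j}.
\]
The coefficients $\phi_{cv}\tau'_{cv}(u)$ depend only on $\pi_c$ and are $O(1/n)$. Each column of $K$ has sum zero and norm at most $1$. So, w.o.p.\ over the conditioning, $|F_{c'u}(j)|\lesssim1/n$ for all $c'$, $u$ and $j$. The sum has conditional mean zero and at most $kn$ terms. It is therefore $\lesssim\sqrt{k/n}$ w.o.p. Thus $|\alpha_c|\lesssim\eps$. As $s_{cv}\phi_{cv}=O(1)$, we obtain
\begin{equation}\label{eq:res}
|h_{cv}-s_{cv}f_{cv}|\lesssim\eps\qquad\text{for all inner pairs.}
\end{equation}

\smallskip
\emph{Averaging.} Extend $H$, $h_{cv}$ and $s_{cv}f_{cv}$ by zeros outside $A$. Choose $A$ and $\cC$ uniformly at random, with the layouts fixed. Given $v\in A$ and $c\in\cC$, the number $s_{cv}f_{cv}$ is $|B|-1$ times a sample covariance over the random set $B\subset[n]\setminus\{v\}$. The sample covariance is unbiased, and the rows of $K$ have sum zero. Hence, for $v$ inner for $c$,
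\[
\EE_{A,\cC}\,[s_{cv}f_{cv}]=\nu\,\varphi_c(Z^c,v),\qquad\nu=\frac14\cdot\frac Nn\cdot\frac{|B|-1}{n-2}\ge\frac1{20}.
\]
Put $Y=-\nu^{-1}\EE_{A,\cC}H$. By convexity and Fact~\ref{fa:std}(ii), the bounds \eqref{eq:Hsmall}--\eqref{eq:res} pass to this average.

Finally, delete the diagonal of $Y$, whose entries are $\lesssim\eps^2$. Restore the zero row sums by adding $a_u+a_v$ to each off-diagonal entry. The vector $a$ depends linearly on the diagonal, and $\|a\|_\infty\lesssim\eps^2/n$. The resulting matrix satisfies (i)--(iii).
\end{proof}

\section{The Face-Defining Inequality}\label{se:face}

We now prove Theorem~\ref{th:face}.

\subsection{Construction}

Besides events that hold w.o.p., we assume two things.
\begin{itemize}
\item[(a)] No two vertices both lie in the end zones of each of two different layouts.
\item[(b)] The $2k$ pairs formed by the first two, or the last two, vertices of a layout are the edges of a forest.
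\end{itemize}
Assumption (a) fails with probability $O(k^2L^4/n^2)$. The expected number of cycles of length $j\ge2$ in (b) is at most $(6k/n)^j$, so (b) fails with probability $O(k^2/n^2)$. These bounds give the probability in the theorem, once $C_0$ is large.

By (b), there is a vector $a$ with $\|a\|_\infty\le n^{-5}$ that is smaller at each end vertex of each $\pi_c$ than at its neighbour in $\pi_c$. Let $W'$ have zero diagonal and off-diagonal entries $a_u+a_v$.

Let $K=K_0+K_1+K_2$. The rows of $K_0$, $K_1$ and $K_2$ have Euclidean norms $O(b_0)$, $O(\log n)$ and $O(\Lambda)$, where $b_0=1/(\eta\sqrt\theta)$. Their $\ell_1$-norms are $O(w)$, $O(\sqrt n)$ and $O(\Lambda)$. So the rows of $K$ have norm $O(\Lambda)$. Take $Y(\lambda)$ from Proposition~\ref{pr:correct}, whose bounds now carry a factor $O(\Lambda)$. Put
\[
W(\lambda)=\sum_c\lambda_cK^{\pi_c}+Y(\lambda).
\]

We want to choose $\lambda$ after seeing the layouts. Let $o_1,\dots,o_k$ be the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/k}$ in absolute value. W.o.p., Lemma~\ref{le:noise} and Proposition~\ref{pr:correct} hold for $\lambda=\One$ and for every $\lambda=\sqrt k\,o_i$. Each $\mu\in\RR^k$ is a combination of the vectors $\sqrt k\,o_i$ with coefficients of absolute sum at most $\|\mu\|$. So those bounds hold for \emph{all} $\mu$, with an additional factor $\|\mu\|$.

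We have $W(\lambda)\bullet D(\pi_c)=\kappa_0\lambda_c+e_c(\lambda)$, where
\[
\kappa_0=K\bullet D(\id),\qquad e_c(\lambda)=4\sum_v\pi_c(v)\,\varphi_c(Z^c+Y,v).
\]
As $M_\cJ\bullet D(\id)=\frac13(\sum_J|J|^2-n^2)$, we have $\kappa_0\le-n^{5/2}$. For $\lambda=\One$, and for unit vectors $\lambda$, all the forces here are $\lesssim\Lambda$. In the end zones this uses Lemma~\ref{le:noise}. So the vector $e(\One)$ and the linear map $e$ both have norm $\lesssim\Lambda\sqrt k\,n^2\le\Lambda\eps^2|\kappa_0|$.

It follows that $\lambda\mapsto(W(\lambda)\bullet D(\pi_c))_c$ is invertible. Thus the $D(\pi_c)$ are linearly independent. It also follows that there is a vector $\mu$ with $\|\mu\|\lesssim\Lambda\eps^2$ such that
\[
W=W(\One+\mu)+W'\qquad\text{satisfies}\qquad W\bullet D(\pi_c)=\kappa_0\quad\text{for all }c .
\]

Let $\sigma$ be a layout that minimises $W\bullet D(\sigma)$. It remains to show that $\sigma$ is some $\pi_c$ or $\pi_c^-$. An end swap changes the objective by twice the difference of two row sums of $W$, and only $W'$ contributes to these. By the choice of $a$,
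\begin{equation}\label{eq:noswap}
\parbox{0.82\textwidth}{neither $\sigma$ nor $\sigma^-$ begins with the first two vertices of some $\pi_c$ or $\pi_c^-$ in the opposite order.}
\end{equation}

\subsection{An optimal layout is close to some $\pi_c$}

\begin{lemma}\label{le:global}
For some $c$ we have $K_1^{\pi_c}\bullet(D(\sigma)-D(\pi_c))\le\beta^8n^{5/2}$.
\end{lemma}
\begin{proof}
Put $\bar x_t=\Pi x_t$. For a centred matrix $X$ we have $X\bullet D(\sigma)=-2\sum_t\bar x_t^\top X\bar x_t$, and $\sum_t\|\bar x_t\|^2=(n^2-1)/6$. Let $\Pi_c$ be the projections of Lemma~\ref{le:bins} for the bins. By that lemma, Lemma~\ref{le:noise} and Proposition~\ref{pr:correct},
\[
\Bigl\|W(\One+\mu)-w\sum_c\Pi_c-\sum_cK_1^{\pi_c}\Bigr\|\le2\delta w,\qquad\Bigl\|\sum_cK_1^{\pi_c}\Bigr\|\lesssim\sqrt n .
\]
Moreover, $W\bullet D(\sigma)\le\kappa_0\le-\frac13w(1-\theta)n^2+K_1\bullet D(\id)$. Hence
\begin{equation}\label{eq:global}
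2w\sum_t\Bigl(\|\bar x_t\|^2-\sum_c\|\Pi_cx_t\|^2\Bigr)+\sum_cK_1^{\pi_c}\bullet D(\sigma)-K_1\bullet D(\id)\le\theta wn^2 .
\end{equation}
The sum over $t$ is therefore $\lesssim\eta n^2$. By Lemma~\ref{le:bins}(i), its term $t$ is at least $\|\bar x_t-\sum_c\Pi_cx_t\|^2-\delta n$.

Put $\gamma=\eta^{1/12}$. By Markov's inequality, all but $\gamma n$ values of $t$ satisfy the hypothesis of Lemma~\ref{le:bins}(iii). For each of these, there is an index $c(t)$ with $\|\bar x_t-\Pi_{c(t)}x_t\|^2\le12\gamma n$. Take two such values $t\le t'$ between $\gamma^{1/5}n$ and $(1-\gamma^{1/5})n$. Then
\[
\langle\bar x_t,\bar x_{t'}\rangle=t(n-t')/n\ge\gamma^{2/5}n .
\]
If $c(t)\ne c(t')$, this inner product would be $O(\gamma^{1/2}n)$ by Lemma~\ref{le:bins}(i). So all these values share one index $c$, and
\[
\sum_t\|\bar x_t-\Pi_cx_t\|\le C\gamma^{1/5}n^{3/2}.
\]

Let $Z_1=\sum_{c'\ne c}K_1^{\pi_{c'}}$. Lemma~\ref{le:noise} gives $\|Z_1\|\lesssim\sqrt n$ and
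\[
\|Z_1\Pi_c\|_F^2\le\sum_v\sum_{J\in\cB}\frac{Z_1(v,\pi_c^{-1}(J))^2}{|J|}\lesssim\frac{\eps^2n}\theta .
\]
Consequently $|Z_1\bullet D(\sigma)|\lesssim\gamma^{1/5}n^{5/2}$. The first term of \eqref{eq:global} is at least $-2\delta wn^2$. The lemma follows from \eqref{eq:global} and the choice of parameters.
\end{proof}

\subsection{An optimal layout equals $\pi_c$}

Relabel the vertices so that this $\pi_c$ is $\id$, and orient $\sigma$ as in Lemma~\ref{le:signal}. If $\sigma$ arises from $\id$ by end swaps, then $\sigma=\id$ by \eqref{eq:noswap}, and we are done. So suppose that
\begin{equation}\label{eq:close}
\slk(K_1)\ge1,\qquad\Phi\le C\slk(K_1)\le\beta^7n^{5/2}.
\end{equation}
We will show that $\slk(W)>0$, which contradicts optimality. Write
\[
W=(1+\mu_c)K+X+W',\qquad X=Z_0+Z_1+Z_2+Z_3,
\]
where $Z_i=\sum_{c'\ne c}K_i^{\pi_{c'}}$ for $i\le2$, and $Z_3=Y(\One+\mu)+\sum_{c'\ne c}\mu_{c'}K^{\pi_{c'}}$.

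Let $r_1$ be a power of two with $\delta^{-1/2}\le r_1<2\delta^{-1/2}$. For all $R\ge r_1$, all intervals $I$ with $|I|\le8R$ and all $u,v$, we have
\begin{equation}\label{eq:three}
(Z_i)_{uv}\ge-\delta,\qquad|Z_i(v,I)|\le\beta\sqrt R,\qquad\|(Z_i)_I\|\lesssim\beta\sqrt R+\chi_iR/\sqrt n,
\end{equation}
where $\chi_0=1/\eta$, $\chi_1=1$ and $\chi_2=\chi_3=0$. All of this follows from Lemma~\ref{le:noise} and Proposition~\ref{pr:correct}(i), except the first bound for $i\le2$. There, the entry is a sum of independent terms with mean zero and total variance $O(\Lambda^2k/n)$, each of which is at least $-Cw/n$. So the bound holds w.o.p.\ by the one-sided Bernstein inequality.

We estimate $\slk(X)$ by means of \eqref{eq:expand} and \eqref{eq:inv}.

\smallskip
\emph{The forces.} At an inner vertex, $|\varphi(X,v)|\le\delta$ by Proposition~\ref{pr:correct}(ii). At a vertex in an end zone, the force is, up to sign, a sum of entries inside that zone. The matrices $Z_0$ and $Z_1$ contribute $\lesssim b_0$, by Lemma~\ref{le:noise}. The matrix $Z_3$ contributes at most $1$, by Proposition~\ref{pr:correct}(iii) and the bound on $\|\mu\|$. Each cell used in $K_2$ either lies in an end zone or has more than $n/2$ elements. By (a), the matrix $Z_2$ therefore contributes $O(\Lambda kL/n)\le1$. So $|\varphi(X,v)|\lesssim b_0$ in the end zones.

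We claim that at most $7\slk(K_2)/\Lambda$ vertices of the end zones have $0<|\Delta_v|\le n/2$. If $\slk(K_2)=0$, then $\sigma$ lists the atoms of $K_2$ in their natural or their reversed order, and by \eqref{eq:noswap} there are no such vertices. Otherwise $\slk(K_2)/\Lambda\ge1$. Take a zone vertex $z\notin\{1,2,n-1,n\}$ that contributes nothing to \eqref{eq:slack} for either partition in $K_2$. Then $\sigma$ puts all smaller vertices on one side of $z$, and likewise all larger ones. So $\sigma(z)\in\{z,n+1-z,1,n\}$. The count is thus at most $\slk(K_2)/\Lambda+6$, which proves the claim.

Splitting the zone vertices according to whether $|\Delta_v|\le\Lambda^{2/3}$, we get
\begin{equation}\label{eq:forces}
\sum_v|\varphi(X,v)\Delta_v|\lesssim\delta\Phi+b_0\Lambda^{-1/3}\bigl(\slk(K_2)+\Phi\bigr)\le\beta\bigl(\slk(K_2)+\Phi\bigr).
\end{equation}

\smallskip
\emph{Small displacements.} Let $\sigma'(v)=\sigma(v)$ if $|\Delta_v|<r_1$, and $\sigma'(v)=v$ otherwise. The terms of \eqref{eq:inv} that involve only displacements below $r_1$ add up to $4\sum_{u<v}X_{uv}(\sigma'(u)-\sigma'(v))_+$. Only pairs with $v-u<2r_1$ contribute. By the first bound in \eqref{eq:three}, this sum is at least $-C\delta r_1\Phi\ge-\beta\Phi$. By the second, the remaining part of the first sum in \eqref{eq:inv} is $O(\beta\Phi)$.

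\smallskip
\emph{Large displacements.} What is left of $\sum_tz_t^\top Z_iz_t$ splits into $O(\log^2n)$ parts, one for each pair of classes $V_{R'},V_R$ with $R'\le R$ and $R\ge r_1$. Suppose that Lemma~\ref{le:quad} applies with some $r\le2R'$. By \eqref{eq:three}, it bounds the part by
\begin{equation}\label{eq:part}
\lesssim\bigl(\beta+\chi_i(r/n)^{1/4}\bigr)\Phi .
\end{equation}
One can always take $r=2R'$. This settles $Z_2$ and $Z_3$. It also settles $Z_1$ when $R'\le\beta n$, where it gives $\lesssim\beta^{1/4}\Phi$.

If $R'>\beta n$, both classes lie in $T=\{v:|\Delta_v|>\beta n\}$, and $|T|\le\beta^5n$ by \eqref{eq:close}. By Lemma~\ref{le:noise}, the levels of $K_1$ with $2^j\le\beta^2n$ contribute $\lesssim\beta\sqrt n$ to $\|Z_1\|$. By Lemma~\ref{le:bins}(ii) with $\vartheta=\beta^2$, the other levels contribute $\lesssim\beta^3\sqrt n$ to $\|(Z_1)_T\|$. So Lemma~\ref{le:quad} applies with $\omega\lesssim\beta\sqrt n\le\sqrt{\beta R}$. These parts are thus $\lesssim\sqrt\beta\,\Phi$.

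For $Z_0$, split each $I_v$ into the values of $t$ that are near the bin of $v$ and the rest. Both pieces are intervals, and the first has at most $2\rho n$ elements. For the terms involving at least one near piece, we can take $r=\min(2R',2\rho n)$ in \eqref{eq:part}. They are $\lesssim\beta\Phi$, since $\rho^{1/4}\le\beta\eta$. The other terms add up to $\sum_t(z_t^\far)^\top Z_0z_t^\far$. By Lemma~\ref{le:bins}, every vector $z$ satisfies
\[
z^\top Z_0z\le w\bigl(\|\Pi z\|^2-\|\Pi_cz\|^2+2\delta\|z\|^2\bigr).
\]
Here $\|\Pi z\|^2-\|\Pi_cz\|^2$ is the squared distance from $z$ to the vectors that are constant on bins. By \eqref{eq:far}, the sum is at most $w\Omega+\beta\Phi$. Altogether,
\begin{equation}\label{eq:I}
\mathcal I(X)\ge-2w\Omega-o(\Phi).
\end{equation}

\smallskip
\emph{Conclusion.} By Lemma~\ref{le:K0}, \eqref{eq:far} and $|\mu_c|\le\delta$, we have $(1+\mu_c)\slk(K_0)\ge2w\Omega-o(\Phi)$. Add \eqref{eq:forces} and \eqref{eq:I}, and note that $\slk(W')=o(1)$. This yields
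\[
\slk(W)\ge\tfrac12\slk(K_1)+\tfrac12\slk(K_2)-o\bigl(\Phi+\slk(K_2)+1\bigr).
\]
By \eqref{eq:close}, the right-hand side is positive. This contradiction completes the proof of Theorem~\ref{th:face}. \qed

\section{Many Layouts Lie on No Common Facet}\label{se:int}

\begin{proof}[Proof of Theorem~\ref{th:int}]
Let $\hat D$ be the average of the $D(\pi_c)$, and put $G=\hat D-\EE\hat D$. Fix a unit vector $z\perp\One$. If $x_t$ are the indicator vectors of the initial segments of a random layout $\pi$, then $z^\top D(\pi)z=-2\sum_t\langle z,x_t\rangle^2$. By Lemma~\ref{le:couple}, each $\langle z,x_t\rangle$ has subgaussian norm $O(1)$. So $z^\top D(\pi)z$ has subexponential norm $O(n)$. Likewise, $z^\top D(\pi)\One$ has subgaussian norm $O(n^2)$. Bernstein's inequality and a $\frac14$-net (see \cite[Sections~2.8 and~4.4]{Ve}) show that, for $k\ge n$ and with probability at least $1-e^{-n}$,
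\begin{equation}\label{eq:G}
\|\Pi G\Pi\|\le Cn\sqrt{n/k},\qquad\|G\One\|\le Cn^2\sqrt{n/k}.
\end{equation}

Suppose that $\hat D$ lies on a facet. Then it minimises over $P_n$ some symmetric $W\ne0$ with zero diagonal and $\One^\top W\One=0$. Write
\[
W=W^\circ+g\One^\top+\One g^\top,\qquad W^\circ=\Pi W\Pi,\qquad g=W\One/n .
\]
The diagonal of $W^\circ$ is $-2g$. Put $\nu=\|W^\circ\|_*+n\|g\|>0$. Since $W\bullet\EE\hat D=0$, the bounds \eqref{eq:G} give $W\bullet\hat D\ge-Cn\sqrt{n/k}\,\nu$. We exhibit a point of $P_n$ with value at most $-n\nu/80$. For $k\ge C_1n$, this is a contradiction.

Let $x$ be a random sign vector, and put $X=\EE xx^\top-\mathrm{Id}$. List the vertices with $x_v=1$ first and the others afterwards, each group in random order. Given $x$, a third vertex $z$ lies between $u$ and $v$ with probability $\frac13-\frac16x_ux_v+\frac1{12}x_z(x_u+x_v)$. So this layout has expected value
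\begin{equation}\label{eq:value}
-\frac{n-1}6\,W^\circ\bullet X-\frac{n-2}6\,g^\top X\One .
\end{equation}

First, obtain $S$ from $W^\circ$ by replacing each eigenvalue by its sign. Then $S\One=0$. Let $X$ be $\frac14$ times the off-diagonal part of $S$, so that $\|X\|\le\frac12$. The operator norm is submultiplicative under entrywise products. Hence the matrix with entries $\sin(\pi X_{uv}/2)$ has norm at most $\sinh(\pi/4)<1$. Adding the identity gives the covariance matrix of a Gaussian vector, whose signs realise $X$. The value \eqref{eq:value} is at most
\[
-\frac{n-1}{24}\|W^\circ\|_*+n^{3/2}\|g\| .
\]
This suffices if $g=0$.

Otherwise, let the $x_v$ be independent, with mean vector $m=\frac12(\One+g/\|g\|)$. Now $X$ is the off-diagonal part of $mm^\top$, and \eqref{eq:value} is at most
\[
\frac{n-1}{24}\|W^\circ\|_*-\frac{n(n-2)}{24}\|g\|+n^{3/2}\|g\| .
\]
Mixing the two random layouts with weights $\frac23$ and $\frac13$ gives a value of at most $-n\nu/80$ for large $n$.
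\end{proof}

\section{Concluding Remarks}\label{se:end}

Random layouts typically span a simplex face of $P_n$ until their number is within a polylogarithmic factor of $n$, and a linear number of them typically reaches the interior.

Three questions remain open. First, we have not located the threshold within the polylogarithmic window, and the exponent $C_0$ given by our proof is large. Second, the decomposition of a random mixture is unique, but we have no polynomial-time algorithm for finding it. Third, our faces are bounded. One may ask whether the cuts given by the initial segments of $n/(\log n)^C$ random layouts span a simplex face of the cut cone. This would mean that $n$ random points in a cube of that dimension are determined by their $\ell_1$-distances, up to the natural symmetries.

\end{document}
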